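# The input distribution decides when strong inductive biases prevent harmless interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Small convolutional filters can make it harmful to interpolate noisy labels. Aerni et al. (2023) proved this through tight bias and variance rates for inputs uniform on $\{\pm1\}^d$, and left other distributions open. We determine both rates when the coordinates are i.i.d. from an arbitrary bounded or sub-Gaussian law. The variance rate is the same for all laws, but the bias has three different rates. The hypercube rate holds throughout the parameter range only for centered two-point laws. Other centered laws, and laws with nonzero mean, follow slower staircase rates. This moves the transition from harmless to harmful interpolation and can remove it. Our bounds also cover the critical filter sizes, and fail with probability at most $e^{-d^c}$.

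## 1 Introduction

Whether a model can afford to fit noise depends on how much structure it imposes. Aerni, Milanta, Donhauser and Yang (2023) made this precise for convolutional kernels with $n\asymp d^\ell$ samples and filter size $q\asymp d^\beta$. Their main theorem gives matching upper and lower bounds on the bias and variance of kernel ridge regression (KRR) for the target $x_1\cdots x_L$. Small filters lower the bias until the variance dominates, and regularization can then help.

Their inputs are uniform on $\{\pm1\}^d$. They name other distributions as an open problem and locate the difficulty in the random kernel matrix. There is also a second difficulty. On this hypercube the target is an eigenfunction of the kernel, while elsewhere it generally is not. We show that this changes the answer.

- We prove tight bias and variance rates for every bounded or sub-Gaussian coordinate law (Theorem 1). For small $\beta$, the squared bias of the interpolator is roughly $(n/d)^{-2}$ on $\{\pm1\}^d$, $(n/d)^{-3/2}$ for standard Gaussian inputs, and $(n/d)^{-1}$ on $\{0,1\}^d$.
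- We give a necessary and sufficient condition for harmless interpolation under each law (Theorem 2).
- We disprove a conjecture of Aerni et al. on the training error under optimal regularization (Proposition 1).

## 2 Related work

**Convolutional kernels.** The closest result is Theorem 1 of Aerni et al. (2023), which uses the hypercube eigendecomposition of Misiakiewicz and Mei (2022). Xiao et al. (2022) treat critical scalings for disjoint patches that are uniform on spheres. Their error is an additive $o(1)$, which does not determine the rate of a vanishing bias.

**Other input distributions.** Liang et al. (2020) obtain upper bounds for product distributions, and we borrow their triangular change of basis from monomials to orthogonal polynomials. Barzilai and Shamir (2024) give upper bounds for general kernels. Zhang et al. (2024) and Zhou et al. (2026) prove tight staircase rates on the sphere and for product kernels. They assume a source condition, which prescribes how the target aligns with the eigenfunctions. We have to compute this alignment for a kernel whose eigenfunctions are unknown. Treating orthogonal polynomials as eigenfunctions, as in the ansatz of Karkada et al. (2025), would predict the hypercube exponent for every law.

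**Deterministic equivalents.** Our proof passes through the standard risk formula of Bordelon et al. (2020). Cheng and Montanari (2024), Misiakiewicz and Saeed (2024) and Cheng (2026) prove it under concentration assumptions on the whitened features. Appendix A proves the version we need, using the martingale interpolation idea of Cheng and Montanari along a deterministic path, as Cheng also does. Concentration of quadratic forms through independent blocks appears in Bryson et al. (2021). The formula is implicit in the eigenfunctions, and our main contribution is to evaluate it.

## 3 Theoretical results

### 3.1 Setting

The input $x\in\mathbb R^d$ has i.i.d. coordinates from a fixed law $\pi$ with mean $m$ and variance $\varsigma^2>0$. We observe $n$ independent inputs with labels $f^\star(x)+\text{noise}$. Here $f^\star(x)=x_1\cdots x_L$ for a fixed $L\ge1$, and the noise is independent and centered with variance $\sigma^2$. The kernel is
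$$K(x,x')=\frac1d\sum_{k=1}^d\kappa\Big(\frac{\langle x_{(k)},x'_{(k)}\rangle}{q}\Big),\qquad x_{(k)}=(x_k,\dots,x_{k+q-1}),$$
with cyclic indices. We take $n\asymp d^\ell$ and $q\asymp d^\beta$, with $\ell\ge1$ and $0<\beta<1$.

**Assumption 1.** We have $\kappa(t)=\sum_l\kappa_lt^l$ with all $\kappa_l\ge0$, and $\kappa_l>0$ for $l\le J_0:=\lceil8\ell/\beta\rceil$. Moreover, one of the following holds:

1. $x_1^2\le R$ almost surely and $\kappa(R)<\infty$.
2. $\pi$ is sub-Gaussian and $\kappa(t)\le Ce^{Ct}$ for $t\ge0$.

This replaces the condition of Aerni et al., which is stated through hypercube coefficients. It holds for $\kappa=\exp$ and every sub-Gaussian law.

Let $\mathbf K$ be the Gram matrix, $\mathbf y$ the labels, and $\mathbf k(x)$ the vector of kernel values between $x$ and the training inputs. The estimator is $\hat f_\lambda(x)=\mathbf k(x)^\top(\mathbf K+\lambda)^{-1}\mathbf y$, and $\hat f_0$ is the minimum-norm interpolator. With $\|\cdot\|$ the population $L^2$ norm, put
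$$\mathrm{Bias}^2=\|\mathbb E_{\rm noise}\hat f_\lambda-f^\star\|^2,\qquad \mathrm{Var}=\mathbb E_{\rm noise}\|\hat f_\lambda-\mathbb E_{\rm noise}\hat f_\lambda\|^2.$$
The risk is their sum. Constants $c,C$, including those in $\asymp$, do not depend on $d$, $\lambda$ or $\sigma$, and $d$ is sufficiently large.

### 3.2 Main result

The *type* $\nu$ of $\pi$ is given in the table below. With the convention $h/\infty=0$, define
$$\theta=\frac{\ell-1-\log_d(1+\lambda)}{\beta}-(L-1),\qquad B_\nu(\theta)=\min_{h=0,1,2,\dots}\big\{2\max(\theta,h)-\lfloor h/\nu\rfloor\big\}.$$

| Law $\pi$ | $\nu$ | $B_\nu(\theta)$ for $\theta\ge0$ | Average slope |
|---|---|---|---|
| centered, two values | $\infty$ | $2\theta$ | $2$ |
| centered, more than two values | $2$ | $\min\{2\theta-i,\,3i+3\}$, $i=\lfloor\theta/2\rfloor$ | $3/2$ |
| nonzero mean | $1$ | $\min\{2\theta-i,\,i+1\}$, $i=\lfloor\theta\rfloor$ | $1$ |

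**Theorem 1 (Rates for every coordinate law).** Let Assumption 1 hold and fix $C_0\ge1$. With probability at least $1-e^{-d^c}$, the matrix $\mathbf K$ is invertible and, simultaneously for all $0\le\lambda\le C_0n/d$,
$$\mathrm{Var}(\hat f_\lambda)\asymp\frac{\sigma^2}{1+\lambda}\,q^{-\operatorname{dist}(\theta,\mathbb Z)},\qquad \mathrm{Bias}^2(\hat f_\lambda)\asymp q^{-B_\nu(\theta)}.$$

For uniform signs these are the rates of Aerni et al. Their bias exponent $2\theta$ fails for every law of type 2 once $\theta>3/2$, and for every law of type 1 once $\theta>1/2$.

The theorem is also stronger on the hypercube. Let $\theta_0$ be the value of $\theta$ at $\lambda=0$, and let $\bar\delta$ be its fractional part. The earlier failure probability is $Cd^{-\beta\min(\bar\delta,1-\bar\delta)}$, which is vacuous at the critical filter sizes $\bar\delta=0$.

The type is the lowest positive degree at which an orthogonal polynomial of $\pi$ is nonzero at the origin. Informally, $f^\star$ has small components on eigenfunctions of degrees $L+\nu,L+2\nu,\dots$, and the bias stalls until each is learned.

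**Phase transition.** Let $\sigma^2\asymp d^{-\ell_\sigma}$ with $\ell_\sigma\ge0$, and let $\lambda_{\rm opt}$ minimize the risk over $[0,C_0n/d]$. Call interpolation *harmless* if $\mathrm{Risk}(\hat f_0)/\mathrm{Risk}(\hat f_{\lambda_{\rm opt}})\le C$, and *harmful* if this ratio is at least $d^c$. Put $\theta_1=\lfloor\theta_0\rfloor$ if $\bar\delta\le1/2$, and $\theta_1=\theta_0$ otherwise.

**Theorem 2 (Harmless and harmful interpolation).** On the event of Theorem 1, interpolation is harmful if
$$B_\nu(\theta_1)>\ell_\sigma/\beta+\min(\bar\delta,1-\bar\delta),$$
and harmless otherwise. In particular, for $L\ge2$:

- if $\ell_\sigma<(2-1/\nu)(\ell-1)$, it is harmful for all sufficiently small $\beta$;
- if $\ell_\sigma\ge(2-1/\nu)(\ell-1)$, it is harmless for every $\beta$.

Take the parameters of Figure 1 in Aerni et al.: $\ell=2$, $\ell_\sigma=0.6$ and $L=2$. For $2/5<\beta<3/5$, interpolation is harmful on $\{\pm1\}^d$ but harmless on $\{0,1\}^d$. On $\{0,1\}^d$ it is harmful for $8/25<\beta<2/5$, and harmless again for $2/7\le\beta\le8/25$.

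**Training error.** Aerni et al. leave open the case in which both bounded and polynomially large $\lambda$ attain the optimal rate. After their formal training error theorem, they conjecture that the optimal estimator then fits a constant fraction of the noise. This fails on an open set of exponents $(\ell,\beta)$.

**Proposition 1.** Take uniform signs, $\sigma=1$, $\beta\le1/2$ and $1/3<\theta_0<1/2$. Then every $\lambda\le q^{\theta_0/2}$ attains the optimal rate. Nevertheless $\lambda_{\rm opt}\to\infty$, and the noise-averaged training error of $\hat f_{\lambda_{\rm opt}}$ is at least $1-o(1)$, both in probability.

Appendix C proves Theorem 2 and Proposition 1.

## 4 Proof of the main result

We first reduce bias and variance to population quantities, and then evaluate those quantities.

**Notation.** Put $N_0=1$ and $N_j=dq^{j-1}$ for $j\ge1$. Consider a kernel with integral operator $T$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $\tau>0$ solve $n=\lambda/\tau+\sum_j\mu_j/(\mu_j+\tau)$, and set
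$$s=n\tau,\qquad \mathcal N=\sum_j\frac{\mu_j^2}{(\mu_j+\tau)^2},\qquad\gamma=\frac{\mathcal N}n,\qquad g=\tau(T+\tau)^{-1}f^\star.$$
We write $\|\cdot\|_r$ for $L^r$ norms.

### 4.1 Reduction to the population problem

**Theorem 3.** Let the coordinates be independent, and let the kernel be an average of $d$ positive semidefinite patch kernels with diagonals at most 1. Suppose $\sum_{j>2n}\mu_j\ge c_0>0$. Then $s\asymp1+\lambda$ and $1-\gamma\ge c_0/4$.

Moreover, there is $C=C(c_0)$ such that for every $p\ge4+\log n$ the following holds with probability at least $1-e^{-p}$. For all $\lambda\ge0$ with
$$\varepsilon:=p^C\eta\le1,\qquad\text{where}\quad\eta:=\sqrt{\frac qd}+\frac1{\sqrt{\mathcal N}}+\frac{\|g\|_{2p}}{\sqrt n\,\|g\|},$$
we have $\|(\mathbf K+\lambda)^{-1}\|\le n^2$ and
$$\mathrm{Var}=(1\pm\varepsilon)\frac{\sigma^2\gamma}{1-\gamma},\qquad\mathrm{Bias}^2=(1\pm\varepsilon)\frac{\|g\|^2}{1-\gamma}.$$

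The proof is in Appendix A.

### 4.2 Proof of Theorem 1

**Step 1: A bounded kernel and a polynomial kernel.** In the sub-Gaussian case put $R=2\mathbb Ex_1^2$. In both cases $m^2<R$, and after rescaling $\kappa$ and $\lambda$ we may assume $\kappa(R)=1$. Define $K^\circ$ by setting a patch kernel to zero whenever either patch has squared norm above $Rq$. A given patch exceeds this bound with probability at most $e^{-cq}$.

**Lemma 1.** There is a polynomial $\tilde\kappa$ of fixed degree $J\ge J_0+L$, with all coefficients positive, whose convolutional kernel satisfies $\|K^\circ-\tilde K\|_r\le r^Cn^{-4}$ for $2\le r\le\sqrt q$.

*Proof.* Let $P(t)=\sum_{l\le J}(\kappa_l+\alpha)t^l$. Let $\tilde\kappa$ be $P$ plus the Taylor polynomial of $\kappa-P$ of order $J_0$ at $m^2$. Choose $J$ large and then $\alpha>0$ small. The added polynomial has arbitrarily small coefficients and degree at most $J_0$, so all coefficients of $\tilde\kappa$ are positive.

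On $[-R,R]$ we have $|\kappa(t)-\tilde\kappa(t)|\le C|t-m^2|^{J_0+1}$. For independent patches $z,z'$, Bernstein's inequality gives $\|\langle z,z'\rangle/q-m^2\|_r\le Cr/\sqrt q$ for all $r\ge2$. Also $q^{-J_0/2}\le Cn^{-4}$. Truncated patches contribute at most $r^Ce^{-cq/r}$ by Cauchy–Schwarz. ∎

**Step 2: The population quantities.** Let $\tilde T$ be the operator of $\tilde K$. Appendix B proves the next two lemmas.

**Lemma 2 (Spectrum).** Up to constant factors, the nonzero eigenvalues of $\tilde T$ form groups $j=0,\dots,J$. Group $j$ has $\asymp N_j$ members, all at most $1/N_j$, and a constant fraction of them are at least $1/(2N_j)$.

**Lemma 3 (Population bias).** Uniformly in $\tau>0$, the function $\tilde g=\tau(\tilde T+\tau)^{-1}f^\star$ satisfies
$$\|\tilde g\|^2\asymp\max_{0\le h\le J-L}\min(1,\tau N_{L+h})^2\,q^{-2h+\lfloor h/\nu\rfloor}.$$

**Step 3: Conclusion.** We apply Theorem 3 to $K^\circ$, whose operator we call $T$. Lemma 1 gives $\|T-\tilde T\|_{\rm HS}\le Cn^{-4}$.

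Let $j$ be the first index with $N_j\ge n\sqrt q$. By Lemma 2 and Weyl's inequality, $T$ has at least $cN_j$ eigenvalues above $c/N_j$. The tail condition follows. Therefore $1/\tau\asymp n/(1+\lambda)\asymp N_Lq^\theta$.

By the Hoffman–Wielandt inequality, replacing $T$ by $\tilde T$ changes $\sqrt{\mathcal N}$ by at most $Cn^{-4}/\tau$. Hence
$$\mathcal N\asymp\sum_{j\le J}N_j\min\Big(1,\frac1{\tau N_j}\Big)^2\asymp\tau^{-1}q^{-\operatorname{dist}(\theta,\mathbb Z)},\qquad \mathcal N\ge cd.$$
The resolvent identity gives $\|g-\tilde g\|\le Cn^{-3}\|\tilde g\|$. Lemma 3 then gives $\|g\|^2\asymp q^{-B_\nu(\theta)}$, because the minimum defining $B_\nu$ is attained at some $h\le\max(\theta,0)+1\le J-L$.

Next we bound $\|g\|_{2p}$. Every polynomial $F$ of degree at most $J$ satisfies $\|F\|_r\le r^C\|F\|$ for $r\ge2$. To see this, use the orthonormal polynomials $\psi_a$ of $\pi$ to write
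$$F=\mathbb EF+\sum_i\sum_{a\ge1}\psi_a(x_i)F_{i,a}(x_1,\dots,x_{i-1}).$$
Then apply Burkholder's bound $\|\sum_iX_i\|_r^2\le r^2\sum_i\|X_i\|_r^2$ for martingale differences, and induct on the degree.

The function $\tilde g$ is such a polynomial, and
$$\tau(\tilde g-g)=T(g-\tilde g)+(T-\tilde T)\tilde g.$$
Since $|K^\circ|\le1$, Lemma 1 gives $\|g\|_{2p}\le p^C\|g\|$ for $2p\le\sqrt q$. Thus
$$\varepsilon\le p^C\sqrt{q/d}.\tag{1}$$
Taking $p=d^c$ with $c$ small proves both rates for $K^\circ$.

Finally, no training patch is truncated, except with probability $nde^{-cq}$. The Gram matrices of $K$ and $K^\circ$ then agree. By Cauchy–Schwarz and Assumption 1, each training input $x'$ satisfies $\|(K-K^\circ)(x',\cdot)\|\le Ce^{-cq}$. The inverse Gram matrix and the noiseless labels are polynomially bounded. So $\mathrm{Bias}$ and $\sqrt{\mathrm{Var}}/\sigma$ change by at most $n^Ce^{-cq}$, which is negligible. ∎

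## 5 Summary and outlook

For convolutional kernels on i.i.d. coordinates, the variance rate does not depend on the coordinate law. The bias rate depends only on whether the law is centered and whether it is binary. Recoding the inputs can therefore change whether interpolation is harmless. Our bias analysis uses independence, and the corresponding classification for correlated coordinates remains open.

## A Proof of Theorem 3

In this appendix $x_1,\dots,x_n$ denote the training inputs. The symbols $\lesssim$ and $O^*$ hide a factor $p^{C_1}$, with $C_1$ depending only on $c_0$. We take the constant $C$ of the theorem large enough that all the $O^*(\eta)$ terms below are small. Note that $\eta\ge n^{-1/2}$.

Fewer than $2n$ eigenvalues exceed $\tau$, so
$$\lambda+1\ge s\ge s(1-\gamma)=\lambda+\sum_j\frac{\mu_j\tau^2}{(\mu_j+\tau)^2}\ge\lambda+\frac{c_0}4.$$
This proves the first assertion.

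### A.1 Concentration tools

Let $\phi(x)\in\mathbb H$ be the direct sum of the patch feature maps, divided by $\sqrt d$. Then $|\phi|\le1$. Put $(\mathcal Ev)(x)=\langle v,\phi(x)\rangle$ and $\Sigma=\mathcal E^*\mathcal E$, so that $T=\mathcal E\mathcal E^*$.

**Lemma 4.** For Hilbert–Schmidt $W$ and bounded self-adjoint $A$,
$$\|W\phi\|_{2p}\lesssim\|W\phi\|+\sqrt{q/d}\,\|W\|_{\rm HS},\qquad\|\langle\phi,A\phi\rangle-\operatorname{Tr}A\Sigma\|_{2p}\lesssim\sqrt{q/d}\,\|A\|.$$

*Proof.* Split the coordinates into consecutive blocks with lengths between $q$ and $2q$. Resampling block $b$ changes $\phi$ by a vector $\delta_b$ with $|\delta_b|^2\le12q/d$, supported on the patches that meet $b$. Each patch meets at most two blocks. Hence $\sum_b\langle v,\delta_b\rangle^2\le24(q/d)|v|^2$ for every $v$.

The quadratic form changes by $2\langle A\phi,\delta_b\rangle+\langle\delta_b,A\delta_b\rangle$. The squares of these changes sum to at most $C(q/d)\|A\|^2$.

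If the squared resampling changes of $F$ always sum to at most $V$, then $\|F-\mathbb EF\|_r\le C\sqrt{rV}$ (Boucheron et al., 2005, Theorem 2). This gives the second bound. For the first, apply it to each row of $W$ and use Minkowski's inequality. ∎

Put $n_0=\lfloor n/2\rfloor$ and $\lambda'=C_2p$, with $C_2$ a large absolute constant. Except with probability $e^{-30p}$,
$$\sum_{i\le n_0}\phi(x_i)\otimes\phi(x_i)\succeq\tfrac12(n_0\Sigma-\lambda').\tag{2}$$
This follows from Tropp (2015, Theorem 7.7.1). For independent centered self-adjoint $X_i\preceq UI$ with $\sum\mathbb EX_i^2\preceq V$, and $t\ge\|V\|^{1/2}+U/3$, it states
$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Ut/3}\Big).$$
Take $v_i=(n_0\Sigma+\lambda')^{-1/2}\phi(x_i)$, $X_i=\mathbb E[v_i\otimes v_i]-v_i\otimes v_i$ and $t=1/2$. We may choose $U=\|V\|=1/\lambda'$ and $\operatorname{Tr}V\le(n+1)/\lambda'$. The bound passes to $\mathbb H$ through finite-dimensional compressions.

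We also use the martingale Rosenthal inequality (Pinelis, 1994, Theorem 4.1):
$$\Big\|\max_t\Big|\sum_{i\le t}X_i\Big|\Big\|_p\le Cp\Big(\Big\|\Big(\sum_i\mathbb E_{i-1}X_i^2\Big)^{1/2}\Big\|_p+n^{1/p}\max_i\|X_i\|_p\Big).\tag{3}$$

### A.2 A path from the population to the sample

Fix an admissible $\lambda$. We follow three regression problems with labels $F(x_i)+\zeta_i$ in a Hilbert space $\mathbb Y$. Each has a scale $\bar R$, and we put $\iota=|\zeta_i|^2$.

| Problem | $\mathbb Y$ | $F(x)$ | $\zeta_i$ | $\bar R$ |
|---|---|---|---|---|
| B | $\mathbb R$ | $f^\star(x)$ | $0$ | $\lVert g\rVert^2$ |
| V | $\mathbb R^n$ | $0$ | $i$-th unit vector | $\gamma$ |
| K | $L^2$ | $K(x,\cdot)$ | $0$ | $s^2\gamma/n$ |

For $u\ge0$ and $S\subseteq[n]$, let $\Theta:\mathbb H\to\mathbb Y$ minimize
$$\mathcal J=\|\Theta\|_{\rm HS}^2+u\|F-\Theta\phi\|^2+\lambda^{-1}\sum_{i\in S}|F(x_i)+\zeta_i-\Theta\phi(x_i)|^2.$$
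Put $e=F-\Theta\phi$ and
$$M=\Big(I+u\Sigma+\lambda^{-1}\sum_{i\in S}\phi(x_i)\otimes\phi(x_i)\Big)^{-1},\qquad k_M(x,x')=\langle\phi(x),M\phi(x')\rangle.$$
In problem K, the residual is $e(x)=k_M(x,\cdot)$.

Start from $u=n/s$ and $S=\emptyset$. Step $t$ first lowers $u$ to $(n-t)/s$. Let $M$ and $e'=e_t'$ refer to this intermediate state, and define
$$H=\frac{\mathcal EM\mathcal E^*}s,\qquad s(x)=\lambda+k_M(x,x),\qquad a(x)=\frac{\|k_M(x,\cdot)\|^2}{s^2}.$$
The step then adds $t$ to $S$ if $s(x_t)\ge s/2$, and discards the sample otherwise. Put $\rho(x)=s/s(x)$ if $s(x)\ge s/2$, and $\rho(x)=0$ otherwise.

For $\lambda=0$, this rule keeps the retained features linearly independent. All formulas then hold as limits $\lambda\downarrow0$ with $S$ fixed.

The normal equations and the rank-one update formula give
$$e'=(I+H)e_{t-1},\qquad e_t=e'-\rho(x_t)\big(\zeta_t+e'(x_t)\big)k_M(x_t,\cdot)/s.\tag{4}$$
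The minimum of $\mathcal J$ does not increase when $u$ is lowered. It then increases by $\rho(x_t)|\zeta_t+e'(x_t)|^2/s$.

With $M_t$ the operator after step $t$, we track
$$R_t=\|e_t\|^2,\qquad Z_t=\sum_{i\le t}|e_i'(x_i)|^2,\qquad z_t=\frac{\lambda+\operatorname{Tr}\Sigma M_t}s-1.$$
The equation for $\tau$ gives $z_0=0$. Also $R_0=\bar R$ in B and K, and $R_0=0$ in V. If no sample is discarded, $R_n$ equals $\mathrm{Bias}^2$ in B and $\mathrm{Var}/\sigma^2$ in V.

Put $w_t=(1-\gamma t/n)^{-1}\le4/c_0$. Call time $t$ *good* if the following hold up to time $t$:

- no sample is discarded, and (2) holds if $t\ge n_0$;
- $|z_i|\le1/4$;
- $R_i\le2w_n\bar R$ and $Z_i\le4nw_n\bar R$ in all three problems.

### A.3 One step

Condition on the past, and suppose that time $t-1$ is good.

For $t\le n_0$ we have $\|H\|\le1/(su)\le2/n$. For $t>n_0$, (2) gives $M\preceq2(\lambda+\lambda')(n_0\Sigma+\lambda')^{-1}$. In both cases $\|H\|\lesssim1/n$.

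Since $M\preceq I$, we have $\|M\Sigma M\|\le s\|H\|$. Lowering $u$ increases $z$ by $\operatorname{Tr}H^2(I+H)^{-1}$, and $\mathbb Ea=\operatorname{Tr}H^2\le C\gamma/n$ by problem K. Lemma 4 therefore gives
$$a\lesssim1/n,\qquad\|a-\mathbb Ea\|_{2p}\lesssim\eta/n,\qquad\|s(\cdot)/s-1-z_{t-1}\|_{2p}\lesssim\eta.\tag{5}$$
We always have $0\le\rho\le2$ and $|\rho-1|\le2|s(\cdot)/s-1|$.

We next show
$$\|He'\|_{2p}\lesssim\eta\sqrt{\bar R/n},\qquad\|e'\|_{2p}\lesssim\eta\sqrt{n\bar R}.\tag{6}$$
We have $He'=W\phi$ with $\|W\|_{\rm HS}^2\le\|M\Sigma M\|\|e'\|^2/s^2\lesssim\bar R/n$, and $\|He'\|\lesssim\sqrt{\bar R}/n$. Lemma 4 gives the first bound. We prove the second for each problem.

*Problem K.* Here $|e'|^2=s^2a\lesssim s^2/n=n\bar R/\mathcal N$.

*Problem B.* Let $v_0$ and $v'$ be the initial and intermediate minimizers, and put $h=v_0-v'$. Then $v_0=\mathcal E^*g/\tau$ and $e'=g+\mathcal Eh$. The bound on the growth of $\min\mathcal J$ gives
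$$|v'|^2\le|v_0|^2+\|g\|^2/\tau+2Z_{t-1}/s.$$
Hence $|h|^2=|v'|^2-|v_0|^2+2\langle g,e'-g\rangle/\tau\lesssim n\bar R$. Apply Lemma 4 to $\mathcal Eh$, and use the definition of $\eta$ for $g$.

*Problem V.* For $y\in\mathbb R^n$, the vector $\Theta^*y$ solves the scalar problem with labels $y_i$. Its minimum value is at most $\frac2s\sum_{i<t}(y_i+\langle y,e_i'(x_i)\rangle)^2$. Thus
$$\Theta\Theta^*\preceq\tfrac4s(I+\Gamma),\qquad\Gamma=\sum_{i<t}e_i'(x_i)e_i'(x_i)^\top,\qquad\operatorname{Tr}\Gamma=Z_{t-1}.$$
Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues at least 1. Then $|(I-\Pi)\Theta\phi|^2\le8/s\lesssim n\bar R/\mathcal N$. Also $\|\Pi\Theta\|_{\rm HS}^2\le8Z_{t-1}/s\lesssim n\bar R$, so Lemma 4 bounds $\Pi\Theta\phi$. This proves (6).

In problem V, $\zeta_t$ is orthogonal to all values of $e'$. Hence (4) gives, in every problem,
$$z_t-z_{t-1}=\mathbb Ea-(\rho a)(x_t)+O^*(n^{-2}),\tag{7}$$
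$$R_t-R_{t-1}=2\mathbb E\langle e',He'\rangle+\xi(x_t)+O^*(\bar R/n^2),$$
where $\xi=-2\rho\langle e',He'\rangle+\rho^2(\iota+|e'|^2)a$.

Let $X=|e'||He'|+|e'|^2/n+\iota a$. Then $|\xi|\lesssim X$. By (5) and (6), $\mathbb EX\lesssim\bar R/n$ and $\|X\|_p\lesssim\eta^2\bar R$. Since $n^{2/p}\le e^2$, Hölder's inequality gives, for any $Y$,
$$\mathbb E|XY|\le\|X\|_1^{1-2/p}\|X\|_2^{2/p}\|Y\|_p\lesssim(\bar R/n)\|Y\|_p.$$
Taking $Y=X$ gives $\mathbb EX^2\lesssim\eta^2\bar R^2/n$. Taking $Y=|\rho-1|+n|a-\mathbb Ea|$ lets us replace $\rho$ by 1 and $|e'|^2a$ by $|e'|^2\mathbb Ea$. The terms containing $H$ then cancel, leaving
$$\mathbb E_{t-1}[R_t-R_{t-1}]=(\iota+R_{t-1})\frac{R^{\rm K}_{t-1}}{s^2}+O^*\Big(\frac{(|z_{t-1}|+\eta)\bar R}n\Big).\tag{8}$$

### A.4 Summing the steps

Stop all processes at the first time that is not good. By (3) and Markov's inequality, the martingale parts of $z_t$, $R_t/\bar R$ and $Z_t/(n\bar R)$ are $O^*(\eta)$ uniformly in $t$. Each bound fails with probability at most $e^{-30p}$. By (5), a step following a good time discards its sample with probability at most $e^{-30p}$. Together with the failure of (2), these events have probability at most $e^{-25p}$, and we exclude them.

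By (7), the drift of $z_t$ is at most $C|z_{t-1}|/n+O^*(\eta/n)$ in absolute value, with $C$ independent of $p$. Gronwall's inequality gives $|z_t|\lesssim\eta$.

Put $\delta_t=(R_t+\iota-(R_0+\iota)w_t)/\bar R$. We have $w_t-w_{t-1}=\gamma w_tw_{t-1}/n$. By (8), the drift of $\delta_t$ is therefore at most
$$\frac Cn\big(|\delta_{t-1}|+|\delta^{\rm K}_{t-1}|\big)+O^*(\eta/n)$$
in absolute value, again with $C$ independent of $p$. Gronwall's inequality, applied first to K, gives $|\delta_t|\lesssim\eta$. The drift of $Z_t$ is at most $3w_n\bar R$.

So every good time is followed by a good time. At $t=n$ we obtain both formulas of the theorem with relative error $O^*(\eta)$. The final minimum value for scalar labels $y$ is $y^\top(\mathbf K+\lambda)^{-1}y$. The argument for problem V thus also gives $\|(\mathbf K+\lambda)^{-1}\|\le Cn$.

### A.5 Uniformity in $\lambda$

An admissible $\lambda$ has $1\le\mathcal N\le\tau^{-2}$, so $\lambda\le n$. Divide $[0,n]$ into cells of length $n^{-20}$. In each cell containing an admissible point, choose one whose $\eta$ is within a factor 2 of the infimum. A union bound over these points costs at most $n^{21}e^{-25p}\le e^{-p}$.

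Within a cell, each eigenvalue of $\mathbf K+\lambda$ changes by a factor $1+O(n^{-18})$, and so does the variance. The noiseless fit has squared RKHS norm at most $\min\mathcal J\le Cn\|f^\star\|^2$. It therefore moves by $O(n^{-17})\|f^\star\|$ in $L^2$, whereas $\|g\|\ge c\|f^\star\|/n$.

For the population quantities, $\partial_\lambda\log\tau=1/(s(1-\gamma))\le C$. The derivatives of $\log\mathcal N$ and $\log\|g\|^2$ with respect to $\log\tau$ are bounded by 2. All changes within a cell are thus negligible compared with $\eta$. ∎

## B Convolutional kernels on product spaces

We now work with the polynomial kernel and drop the tildes. Subscripts on $x$ again denote coordinates.

### B.1 The kernel in an orthogonal basis

For $\mathbf a\in\mathbb N^d$, let $r(\mathbf a)$ be the number of patches containing its support, so $r(0)=d$. We consider only multi-indices with $r(\mathbf a)\ge1$ and degree $|\mathbf a|\le J$. Sets are identified with their indicator vectors.

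Call $\mathbf a$ *reduced* if each entry is smaller than the cardinality of the support of $\pi$. The functions $\psi_{\mathbf a}=\prod_i\psi_{a_i}(x_i)$, for reduced $\mathbf a$, form an orthonormal basis of the span of our monomials. We identify functions with their coefficient vectors in this basis, and write $v_j$ for the part of $v$ of degree $j$.

Put $w_{\mathbf a}=r(\mathbf a)q^{-|\mathbf a|}/d$. The multinomial theorem gives
$$K(x,x')=\sum_{\mathbf b}c_{\mathbf b}w_{\mathbf b}\,x^{\mathbf b}x'^{\mathbf b},\qquad c_{\mathbf b}=\kappa^{(|\mathbf b|)}(0)/\mathbf b!\asymp1.$$
Therefore $T=D^{1/2}AD^{1/2}$, where
$$D=\operatorname{diag}(w_{\mathbf a}),\qquad A=GG^\top,\qquad G_{\mathbf a\mathbf b}=\mathbb E[\psi_{\mathbf a}x^{\mathbf b}]\sqrt{c_{\mathbf b}w_{\mathbf b}/w_{\mathbf a}}.$$
The rows of $G$ range over reduced indices, and its columns over all indices.

Indices that fit in few patches have unusually small weights. To control them, let $\Omega=\operatorname{diag}(\omega_{\mathbf a})$, with $\omega_0=1$ and $\omega_{\mathbf a}=\sqrt{q/r(\mathbf a)}$ otherwise. Then
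$$1\le\omega_{\mathbf a}\le\sqrt q,\qquad w_{\mathbf a}^{-1}=N_{|\mathbf a|}\,\omega_{\mathbf a}^2.\tag{9}$$

Set $\epsilon_h=q^{-(h-\lfloor h/\nu\rfloor)/2}$. Call a matrix $M$ *graded* if the blocks of both $M$ and $[\Omega,M]=\Omega M-M\Omega$ between degrees $i$ and $j$ have norm $O(\epsilon_{|i-j|})$. The function $h-\lfloor h/\nu\rfloor$ is nondecreasing and subadditive, so products of graded matrices are graded. Every graded matrix satisfies
$$\|\Omega(Mv)_i\|\le C\sum_j\epsilon_{|i-j|}\|\Omega v_j\|.\tag{10}$$

Let $A_k^{-1}$ be the inverse of the compression of $A$ to degrees at most $k$, extended by zero. That inverses inherit off-diagonal decay is a classical principle (Jaffard, 1990). We need the following form.

**Lemma 5.** We have $cI\preceq A\preceq CI$. The matrices $A$ and $A_k^{-1}$ are graded. If $\nu<\infty$, so is $G$.

*Proof.* The moment $\mathbb E[\psi_{\mathbf a}x^{\mathbf b}]$ is bounded and vanishes unless $\mathbf a\le\mathbf b$. So each column of $G$ has $O(1)$ nonzero entries. The squared norm of a block is then at most a constant times its largest squared row norm.

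Fix $\mathbf a$, and consider nonzero entries with $|\mathbf b|=|\mathbf a|+h$. Suppose that $\mathbf b$ uses $e$ coordinates outside the support of $\mathbf a$. Then $e\le h$. If $m=0$, every new coordinate has exponent at least 2, so $e\le\lfloor h/2\rfloor$. Counting patch by patch gives $\sum_{\mathbf b}r(\mathbf b)\le Cr(\mathbf a)q^e$. These entries therefore contribute $O(q^{e-h})$ to the squared row norm.

An entry of $[\Omega,G]$ has square at most $Cq^{1-h}/r(\mathbf a)$, and vanishes unless $r(\mathbf b)<r(\mathbf a)$. In that case, some new coordinate lies in some but not all of the patches containing $\mathbf a$. There are at most $2r(\mathbf a)$ such coordinates, hence at most $Cr(\mathbf a)q^{e-1}$ such $\mathbf b$. The contribution is again $O(q^{e-h})$.

Thus $G$ is always bounded, and $G$ and $A$ are graded for $\nu=1,2$. Deleting the non-reduced columns of $G$ leaves a square block triangular matrix with $J+1$ diagonal blocks. These blocks are diagonal with entries $\asymp1$, so the matrix has a bounded inverse. Hence $A\succeq cI$.

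For $\nu=\infty$, the reduced indices are sets. A monomial contributes to $A_{SS'}$ only if its exponents are at least 1 on $S\cap S'$, and at least 2 on $S\triangle S'$ and on the rest of its support. Summing over patches gives
$$|A_{SS'}|\le Cq^{-3|S\triangle S'|/2}\frac{r(S\cup S')}{\sqrt{r(S)r(S')}}.$$
Consider the entries with $|S\setminus S'|=a$ and $|S'\setminus S|=b$. In Schur's test with weights $\sqrt r$, their row and column bounds are $Cq^{-3(a+b)/2+b}$ and $Cq^{-3(a+b)/2+a}$. So this part of $A$ has norm $O(q^{-(a+b)})$. The part with $a+b=0$ commutes with $\Omega$, and $\|\Omega\|\le\sqrt q$. Hence $A$ is graded in this case too.

It remains to treat the inverses. For $\nu=1$, the required block bounds are just boundedness. Otherwise $\epsilon_1=q^{-1/2}$, and we expand $A_k^{-1}$ in a Neumann series around the block diagonal. The first $J+1$ terms obey the block bounds, and the remainder is $O(\epsilon_1^{J+1})$. In all cases, $[\Omega,A_k^{-1}]=-A_k^{-1}[\Omega,A]A_k^{-1}$ gives the commutator bounds. ∎

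### B.2 Proof of Lemma 2

Lemma 5 gives $cD\preceq T\preceq CD$. There are $O(N_j)$ indices of degree $j$, each of weight at most $1/N_j$. For $j\ge1$, there are $\asymp N_j$ sets of size $j$ and diameter at most $q/2$, and each has weight at least $1/(2N_j)$. The min–max principle completes the proof. ∎

### B.3 Proof of Lemma 3

Put $\Delta_h=\min(1,\tau N_{L+h})\,q^{-h/2}\epsilon_h$. We must show that $\|g\|\asymp\max_h\Delta_h$.

The vector $\varphi=D^{-1/2}f^\star$ is supported on subsets of $[L]$, and $\|\Omega\varphi\|\le C\sqrt{N_L}$. For $k\ge L$, define
$$y=A_k^{-1}\varphi,\qquad u=D^{-1/2}y.$$
Then $Ay=\varphi$, or equivalently $Tu=f^\star$, in all degrees at most $k$. By (10),
$$\|\Omega y_j\|+\|\Omega(Ay)_j\|\le C\sqrt{N_L}\,\epsilon_{(j-L)_+}.\tag{11}$$

**Upper bound.** If $\tau N_L>1$, then $\|g\|\le\|f^\star\|\le C\Delta_0$. Otherwise take the largest $k\le J$ with $\tau N_k\le1$. Writing $f^\star=Tu+(f^\star-Tu)$ and using (9) and (11) gives
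$$\|g\|\le\tau\|u\|+\|f^\star-Tu\|\le\sum_{j\le k}\tau\sqrt{N_j}\,\|\Omega y_j\|+\sum_{j>k}\frac{\|(Ay)_j\|}{\sqrt{N_j}}\le C\max_h\Delta_h.$$

**Lower bound.** Since $T\preceq CD$ and $\langle f^\star,\psi_{[L]}\rangle=\varsigma^L$,
$$\|f^\star\|\,\|g\|\ge\langle f^\star,\tau(CD+\tau)^{-1}f^\star\rangle\ge c\Delta_0.$$
We have $\Delta_h\le\Delta_{h-1}$ unless $h$ is a multiple of $\nu$. This settles $\nu=\infty$.

Now let $\nu\in\{1,2\}$, and let $h$ be a positive multiple of $\nu$. Put $j=L+h$, take $k=j-1$, and let $z=(Ay)_j$. We prove below that this first unmatched part is as large as (11) allows:
$$\|z\|\ge c\sqrt{N_L}\,\epsilon_h.\tag{12}$$

Assume (12), and put $\tilde v=z-A_k^{-1}Az$. Then $A\tilde v$ vanishes below degree $j$, and $\langle\varphi,\tilde v\rangle=-\langle y,Az\rangle=-\|z\|^2$. By (10)–(12), $\|\Omega\tilde v\|\le C\|z\|$. So $v=D^{-1/2}\tilde v$ satisfies
$$\|v\|\le C\sqrt{N_j}\,\|z\|,\qquad\|Tv\|\le C\|z\|/\sqrt{N_j}.$$
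Since $f^\star=g+Tg/\tau$,
$$\|z\|^2=|\langle g,v+Tv/\tau\rangle|\le C\|g\|\,\|z\|\sqrt{N_j}\Big(1+\frac1{\tau N_j}\Big).$$
With (12), this gives $\|g\|\ge c\Delta_h$.

**Proof of (12) for $\nu=2$.** Here $\psi_1=x/\varsigma$, and $\psi_2$ is proportional to $x^2-(\mathbb Ex^3/\varsigma^2)x-\varsigma^2$. In particular $\psi_2(0)\ne0$.

Let $\vartheta=G^\top y$, so that $\vartheta_{\mathbf b}=\sqrt{c_{\mathbf b}w_{\mathbf b}}\,\mathbb E[ux^{\mathbf b}]$. Since $G$ is graded, $\|\vartheta_{L+t}\|\le C\sqrt{N_L}\epsilon_t$ for $t\ge0$. For reduced $\mathbf b$, write
$$(Ay)_{\mathbf b}=G_{\mathbf b\mathbf b}\vartheta_{\mathbf b}+\varrho_{\mathbf b}.$$
The remainder comes from columns of higher degree, so $\|\varrho_{L+t}\|\le C\sqrt{N_L}\epsilon_1\epsilon_t$.

Taking $\mathbf b=[L]$ gives $\mathbb E[uf^\star]\asymp N_L$. Put $\chi=\epsilon_1+\|z\|/(\sqrt{N_L}\epsilon_h)$. The vector $Ay$ vanishes in degrees strictly between $L$ and $j$. So for $1\le t\le h$, the reduced part of $\vartheta_{L+t}$ has norm at most $C\chi\sqrt{N_L}\epsilon_t$.

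Let $S$ be a subset of $\{L+1,\dots,\lfloor q/2\rfloor\}$ of size $h/2$. Since $u$ has degree less than $j$,
$$\mathbb E\Big[u\,f^\star\prod_{i\in S}\psi_2(x_i)\Big]=0.$$
Expand the product in monomials, and average over all such $S$. The constant term contributes $\psi_2(0)^{h/2}\,\mathbb E[uf^\star]$, which has absolute value $\asymp N_L$.

Every other term is a reduced monomial with $e$ new coordinates and degree $L+t$, where $1\le e\le t\le2e$. For given $e$ and $t$ there are $O(q^e)$ such monomials. Each has averaged coefficient $O(q^{-e})$ and weight $\asymp1/N_{L+t}$. By Cauchy–Schwarz, they contribute at most
$$Cq^{-e/2}\sqrt{N_{L+t}}\cdot\chi\sqrt{N_L}\,\epsilon_t=C\chi N_L\,q^{(\lfloor t/2\rfloor-e)/2}\le C\chi N_L.$$
The contributions sum to zero, so $\chi\ge c$. Since $\epsilon_1\to0$, (12) follows.

**Proof of (12) for $\nu=1$.** Here every $\epsilon_h$ equals 1. Consider the positive weights
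$$\pi_t=\kappa^{(L+t)}(0)\,m^{2t}/t!,\qquad t=0,\dots,J-L.$$
Let $Q(t)=\sum_{a\le h}\alpha_a\binom ta$ have degree $h$ and be orthogonal to all polynomials of lower degree under these weights.

We have $Q(0)\ne0$. Otherwise $Q(t)=tP(t)$ and $\sum_t\pi_ttP(t)^2=0$. Then $P$, which has degree $h-1$, would have at least $h$ zeros.

Below, $S$ and $U$ are disjoint from $[L]$, and $\bar S=[L]\cup S$. Define
$$v=\sum_{|S|\le h}\alpha_{|S|}\,m^{|S|}\varsigma^{-|\bar S|}\psi_{\bar S},$$
where $\bar S$ ranges over sets that fit in a patch. Since $x_i=m+\varsigma\psi_1(x_i)$,
$$\mathbb E[vx^{\bar U}]=m^{|U|}Q(|U|),\qquad\langle f^\star,v\rangle=Q(0),\qquad\|D^{1/2}v\|^2\le C/N_L.$$
We claim that
$$\|(AD^{1/2}v)_{<j}\|^2\le C/(qN_L).\tag{13}$$

The entries of $G^\top D^{1/2}v$ are $\sqrt{c_{\mathbf b}w_{\mathbf b}}\,\mathbb E[vx^{\mathbf b}]$. These moments are bounded, and they vanish unless the support of $\mathbf b$ contains $[L]$. Among such indices, those with an exponent above 1 have total weight $O(1/(qN_L))$. As $G$ is bounded, we may drop them. What remains of $AD^{1/2}v$ is $D^{-1/2}F$, where
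$$F=\sum_U\kappa^{(L+|U|)}(0)\,w_{\bar U}\,m^{|U|}Q(|U|)\,x^{\bar U}.$$

For $|S|=a$, counting within each patch gives
$$\sum_{U\supseteq S,\,|U|=t}w_{\bar U}=w_{\bar S}\,q^{a-t}\binom{q-L-a}{t-a}=w_{\bar S}\,\frac{1+O(1/q)}{(t-a)!}.$$
Expanding $x^U$ in the orthogonal basis therefore yields $F=f^\star\sum_Sw_{\bar S}\,\xi_{|S|}\psi_S$, with
$$\xi_a=(\varsigma/m)^a\sum_t\pi_tQ(t)\,t(t-1)\cdots(t-a+1)+O(1/q).$$
By the choice of $Q$, we have $\xi_a=O(1/q)$ for $a<h$.

Now expand $f^\star$ in the functions $\psi_I$, $I\subseteq[L]$. A term $\psi_{I\cup S}$ of degree less than $j$ has either $|S|<h$ or $I\ne[L]$. In the first case $\xi_{|S|}=O(1/q)$. In the second, $w_{I\cup S}\ge qw_{\bar S}$. Either way, its squared coefficient in $D^{-1/2}F$ is $O(w_{\bar S}/q)$. Since $\sum_Sw_{\bar S}\le C/N_L$, this proves (13).

Finally, $v$ has degree at most $j$, and $\varphi-Ay$ vanishes below degree $j$. By (11) and (13),
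$$-\langle z,D^{1/2}v\rangle=\langle\varphi-Ay,D^{1/2}v\rangle=Q(0)+O(q^{-1/2}).$$
Cauchy–Schwarz gives $\|z\|\ge c\sqrt{N_L}$. This proves (12), and with it Lemma 3. ∎

## C Optimal regularization and training error

### C.1 Proof of Theorem 2

Theorem 1 gives $\mathrm{Risk}\asymp q^{-\min\{B_\nu(\theta),V(\theta)\}}$, where
$$V(\theta)=\ell_\sigma/\beta+\theta_0-\theta+\operatorname{dist}(\theta,\mathbb Z).$$
The function $B_\nu$ is continuous and nondecreasing, and vanishes for $\theta\le0$. The function $V$ equals $V(\theta_0)$ on $[\theta_1,\theta_0]$ and is strictly larger for $\theta<\theta_1$.

Suppose $B_\nu(\theta_1)>V(\theta_0)$. Then $\theta_1>0$, and both exponents exceed $V(\theta_0)$ at a fixed $\theta$ slightly below $\theta_1$. Interpolation is therefore harmful.

Suppose instead $B_\nu(\theta_1)\le V(\theta_0)$. On $[\theta_1,\theta_0]$ neither exponent improves on its value at $\theta_0$. For $\theta<\theta_1$ we have $B_\nu(\theta)\le\min\{B_\nu(\theta_0),V(\theta_0)\}$. Interpolation is therefore harmless.

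For the last two assertions, the definition of $B_\nu$ gives
$$(2-1/\nu)\theta\le B_\nu(\theta)\le(2-1/\nu)\theta+1\qquad(\theta\ge0).$$
As $\beta\to0$, it follows that $\beta B_\nu(\theta_1)\to(2-1/\nu)(\ell-1)$, while $\beta V(\theta_0)\to\ell_\sigma$. For $L\ge2$, the upper bound gives $\beta B_\nu(\theta_1)\le(2-1/\nu)(\ell-1)$ for every $\beta$. ∎

### C.2 Proof of Proposition 1

On $[0,\theta_0]$ we have $V(\theta)=\theta_0$ and $B_\infty(\theta)=2\theta$. So every $\theta\in[\theta_0/2,\theta_0]$ attains the optimal rate.

Apply Theorem 3 with $p=\log^2d$. By (1) and $\beta\le1/2$, we have $\varepsilon\le q^{-2/5}$. Fix any constant $\lambda_1$, and choose a constant $\lambda_2$ with $\tau(\lambda_2)\ge2\tau(\lambda_1)$.

Every summand of $\mathcal N$ decreases in $\tau$, and there are at least $cN_{L+1}$ eigenvalues of order $1/N_{L+1}$. Therefore, for all $\lambda\le\lambda_1$,
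$$\gamma(\lambda)-\gamma(\lambda_2)\ge c\,n/N_{L+1}\asymp q^{\theta_0-1},$$
with constants depending on $\lambda_1$. The same lower bound holds for the difference in $\gamma/(1-\gamma)$.

Since $\theta_0>1/3$, this gain dominates both the squared bias $O(q^{-2\theta_0})$ at $\lambda_2$ and the approximation error $O(\varepsilon q^{-\theta_0})$. Hence $\lambda_{\rm opt}>\lambda_1$ with probability tending to one.

Finally, $\operatorname{Tr}\mathbf K=n\kappa(1)$. By Jensen's inequality, the noise-averaged training error is at least
$$\frac{\lambda^2}n\operatorname{Tr}(\mathbf K+\lambda)^{-2}\ge\Big(\frac\lambda{\lambda+\kappa(1)}\Big)^2.$$
At $\lambda=\lambda_{\rm opt}$, the right side tends to 1 in probability. ∎
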